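# Can Unlabeled Data Help on the Hardest Distribution?

Claude

*Autonomous unpublished manuscript*

## Worst-case Analysis of Semi-Supervised Weak Learning

### Abstract

Knowledge of the unlabeled distribution is generally held to reduce the distribution-free sample complexity of classification by at most a constant factor. The proofs of this statement assume that the required error is small. We ask what happens when the learner only has to gain an advantage $\gamma$ over random guessing, and find that the factor is unbounded.

For unions of $d$ intervals on the real line, the best advantage that $m\le d$ labeled and $u$ unlabeled examples can guarantee is of order $m\cdot\min\{m+u,d\}/d^2$. A supervised learner therefore needs $\Theta(\sqrt\gamma\,d)$ labels where a semi-supervised learner needs $\Theta(\gamma d)$. Over all classes of VC-dimension $d$, the largest possible factor is $\Theta(\min\{d,1/\gamma\})$, and it is attained by the regions below polynomial graphs in the plane. For large $d$ we determine it to within a factor of two. We assume no relationship between the labels and the unlabeled distribution, and each learner is judged on its own worst distribution.

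## 1 Introduction

Ben-David, Lu and Pál [2] proposed measuring the value of unlabeled data by comparing a supervised learner (SL) with an idealized semi-supervised learner (SSL) that is given the whole unlabeled distribution. For thresholds and unions of intervals under smooth distributions, they showed that the second learner saves only a constant factor in labels. Later work found classes with larger savings on certain easy distributions. When both learners must cope with every distribution, however, the accepted answer is still that unlabeled data is worth a constant factor.

That answer has a proviso. The bounds of [2] for unions of intervals require error below $1/64$, and its general conjectures are restricted to small errors as well. We ask whether the proviso is needed. The question concerns the situation that motivates semi-supervised learning: if labels are far fewer than the VC-dimension, no learner can guarantee a small error, and the most one can ask for is error $(1-\gamma)/2$ with a modest advantage $\gamma$.

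We show that the proviso is needed, already for the unions of intervals studied in [2]. For that class, as long as there are at most $d$ examples in all, the optimal advantage is proportional to the *product* of the number of labels and the total number of examples. Knowing the distribution saves a factor of order $1/\sqrt\gamma$ in labels.

The reason is simple. A label can be copied reliably to a test point when the probability mass between the two is below about $1/d$. With $m$ labels, the test point has such a neighbor with probability about $m/d$. A supervised learner cannot tell when this has happened, because distances on the line say nothing about mass. Unlabeled examples measure the mass.

We then determine how large the saving can be for any class. It is of order $\min\{d,1/\gamma\}$, and the constants are moderate. To reach 55% accuracy, for instance, the largest factor among classes of large VC-dimension lies between $10.5$ and $21.1$.

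Section 2 reviews related work and Section 3 defines the model. Section 4 records what standard bounds imply and states our question formally. Section 5 answers it, and ends by carrying the separations over to the high-probability model of [2] and to the agnostic setting. Section 6 gives open questions.

## 2 Related Work

There are two ways to compare SL and SSL without assumptions on the labels. The first compares them separately on each unlabeled distribution. Darnstädt, Simon and Szörényi [4] proved that the ratio can then be unbounded, and Golovnev, Pál and Szörényi [12] showed that it can be of the order of the VC-dimension. Dughmi and Pour [8, 9] study which of these gains can be certified from unlabeled data. These separations occur on distributions that are unusually easy for SSL.

The second way, which is ours, takes the worst distribution for each learner. For small errors, the lower bound of Ehrenfeucht et al. [10] holds with a known distribution and matches the supervised upper bound of Hanneke [14]. Related negative conclusions appear in [13, 17]. Asilis et al. [1] proved that knowing the distribution reduces the worst-case expected error by at most a factor $e$. This gives no information once the semi-supervised error exceeds $1/(2e)$. We know of no earlier publication with an unbounded separation in this second sense.

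The sample complexity of weak learning was studied by Goldman, Kearns and Schapire [11]. They showed that randomized hypotheses can make very few examples sufficient, and that parities are hard even under the uniform distribution.

The closest work in technique is on distribution testing. Diakonikolas, Kane and Nikishkin [5] test whether two distributions on the line are equal by counting adjacent sample points that come from the same source. Our Lemma 7 is a version of their estimate for that count, with a short direct proof. Lemma 8 borrows their blocks that reveal nothing until hit three times, and the use of random locations and scales [5, 6].

Three other ingredients are classical. Theorem 11 is a real-valued form of Shamir's secret sharing [16]. Theorem 12 uses matchings with few crossings, in the spirit of Chazelle and Welzl [3]. Lemma 14(a) is the usual expansion property of a random code (see [18]).

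## 3 A Model with Labeled and Unlabeled Samples

Let $H$ be a class of measurable functions from a domain $X$ to $\{-1,+1\}$. Examples are drawn independently from an arbitrary distribution $D$ and labeled by a target $h\in H$. A *hypothesis* is a measurable function $f:X\to[-1,1]$, which predicts $+1$ at $x$ with probability $(1+f(x))/2$. Its *advantage* is
$$\mathrm{Adv}(f)=\mathbb E_{x\sim D}[f(x)h(x)],$$
so its error is $(1-\mathrm{Adv}(f))/2$.

**Definition 1 (Gain from unlabeled data).** An *$(m,u)$-learner* maps $m$ labeled and $u$ unlabeled examples to a hypothesis. An *$(m,\infty)$-learner* receives $m$ labeled examples and $D$ itself. Put
$$\Gamma_H(m,u)=\sup_A\ \inf_{D,\ h\in H}\ \mathbb E[\mathrm{Adv}(\text{output of }A)],$$
where $A$ ranges over $(m,u)$-learners. For $\gamma\in(0,1/2]$, let $m_{\rm SL}(H,\gamma)$ be the least $m$ with $\Gamma_H(m,0)\ge\gamma$, and let $m_{\rm SSL}(H,\gamma)$ be the least $m$ with $\Gamma_H(m,\infty)\ge\gamma$. The *gain* is
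$$G(H,\gamma)=\frac{m_{\rm SL}(H,\gamma)}{m_{\rm SSL}(H,\gamma)}.$$

The cases $u=0$ and $u=\infty$ correspond to the two kinds of learner in [2]. Internal randomness of a learner can be averaged into its hypothesis. The function $\Gamma_H$ is nonnegative and nondecreasing in both arguments, so $G\ge1$.

Learners are required to be measurable. In statements about all classes we make the customary assumption that the one-inclusion predictor [15] is measurable. Our concrete classes are finite or semialgebraic, so they satisfy it. We write $\mathrm{TV}$ for total variation distance and $[n]$ for $\{1,\dots,n\}$, and we set $\mathrm{sgn}(0)=+1$.

## 4 What Standard Bounds Leave Open

Define
$$v(\gamma)=\frac1{(1-\gamma)\ln\frac1{1-\gamma}}=\frac1\gamma+O(1).$$

**Claim 2.** *If $\mathrm{VC}(H)=d\ge1$, then $\Gamma_H(m,\infty)\le m/d$ and $m_{\rm SL}(H,\gamma)\le 2d/(1-\gamma)$. Moreover,*
$$G(H,\gamma)\le4\min\{d,1/\gamma\},\qquad\text{and for } d\ge2,\quad G(H,\gamma)\le\frac{2d}{d-1}\,v(\gamma).$$

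*Proof.* Let $D$ be uniform on a shattered set of size $d$, and label that set uniformly at random. The label of an unseen point is independent of the sample, so
$$\Gamma_H(m,\infty)\le1-(1-1/d)^m\le m/d.$$
Hence $m_{\rm SSL}$ is at least each of $1$, $\gamma d$ and $(d-1)\ln\frac1{1-\gamma}$. The one-inclusion predictor is supervised and has expected error at most $d/(m+1)$ for every $D$ and $h\in H$ [15]. This bounds $m_{\rm SL}$. Dividing gives the rest. □

The resulting bound on the gain diverges as $\gamma\to0$. This could be a weakness of the argument: for the class of all functions on $d$ points, memorization attains the first bound without knowing $D$.

**Question 3.** Is $G(H,\gamma)$ bounded by an absolute constant, at least for unions of intervals? If not, how large can it be, and how much unlabeled data is needed to realize it?

## 5 Provable Gains of Semi-Supervised Learning

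We consider two geometric classes. The class $UI_d$ consists of the functions on $\mathbb R$ that equal $+1$ exactly on a union of at most $d$ intervals. Its VC-dimension is $2d$. The class $P_d$ consists of the functions on $\mathbb R^2$ given by
$$h_p(t,s)=\mathrm{sgn}(p(t)-s),$$
where $p$ is a polynomial of degree less than $d$. Its VC-dimension is $d$ [19].

Theorem 9 and Corollary 10 answer Question 3 for intervals. Corollary 13 and Theorem 15 determine the largest gain. We begin with two tools.

### 5.1 The Pointer Trick and the Hiding Trick

Our learners for the geometric classes first choose, without looking at any labels, an example that is likely to agree with the test point. They copy its label if it has one.

**Definition 4.** A *pointer rule of size $n$* maps a list $(x_0,\dots,x_n)$ of points to a random permutation $\pi$ of $\{0,\dots,n\}$ without fixed points. It must be symmetric, meaning that renumbering the list renumbers the law of $\pi$ in the same way. It has *quality* $\rho$ for $H$ if
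$$\mathbb E[h(x_0)h(x_{\pi(0)})]\ge\rho$$
for every $h\in H$ and every $D$, when the points are drawn independently from $D$.

**Lemma 5 (Pointer trick).** *If $H$ has a pointer rule of size $n$ and quality $\rho$, then $\Gamma_H(m,u)\ge\rho m/n$ whenever $m\le n\le m+u$.*

*Proof.* Let $x_0$ be the test point, $x_1,\dots,x_m$ the labeled points, and $x_{m+1},\dots,x_n$ unlabeled points. Predict the label of $x_{\pi(0)}$ if $\pi(0)\le m$, and toss a fair coin otherwise. By symmetry, the numbers $\mathbb E[h(x_0)h(x_j)\mathbf 1\{\pi(0)=j\}]$ for $j\in[n]$ are equal, and their sum is at least $\rho$. The expected advantage is the sum of the first $m$ of them. □

For lower bounds on the number of labels, we choose the learning problem at random.

**Lemma 6 (Hiding trick).** *Let $(D,h)$ be random, with $h\in H$, and let $n=m+u<\infty$. Draw $x_0,\dots,x_n$ from $D$, and put $y_i=h(x_i)$ and $V=(x_0,\dots,x_n,y_1,\dots,y_m)$. The expected advantage of any $(m,u)$-learner, averaged over $(D,h)$, is at most*
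$$\mathrm{TV}\big((V,y_0),(V,-y_0)\big).$$

*Proof.* The learner's prediction at $x_0$ is a function $F(V)\in[-1,1]$. Its average advantage is $\frac12\big(\mathbb E[y_0F(V)]-\mathbb E[-y_0F(V)]\big)$. The expectations of a $[-1,1]$-valued function under two laws differ by at most twice their distance. □

By convexity, we may bound this distance by conditioning on auxiliary variables and averaging.

### 5.2 Unions of Intervals

The *successor rule* sorts the list, breaking ties uniformly at random. It sends each point to the next one, and the last point to the first.

**Lemma 7 (Upper bound).** *For $n\ge3$, the successor rule of size $n$ has quality*
$$\frac{n(n-1)}{24(n+2d-2)^2}$$
*for $UI_d$.*

*Proof.* We rescale the line as in [2]. Write $x_i=Q(t_i)$, where $Q$ is the quantile function of $D$ and the $t_i$ are independent and uniform on $(0,1)$. Sorting by the $t_i$ breaks ties among the $x_i$ uniformly at random. Extend $g=h\circ Q$ with period $1$. Since $Q$ is monotone, $g$ has at most $2d$ jumps per period.

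The cyclic distance from $t_0$ to its successor is independent of $t_0$ and has density $\varphi(s)=n(1-s)^{n-1}$. So the quantity to be bounded is $\int_0^1\varphi(s)C(s)\,ds$, where
$$C(s)=\int_0^1g(t)g(t+s)\,dt.$$
Put $Z(t,r)=\int_t^{t+r}g$ and
$$W(r)=\int_0^1Z(t,r)^2\,dt=2\int_0^r(r-s)C(s)\,ds.$$
Then $W''=2C$ and $W(0)=W'(0)=0$. Also $\varphi(1)=\varphi'(1)=0$, and $\varphi''=n(n-1)\psi$, where $\psi(r)=(n-2)(1-r)^{n-3}$ is a nonincreasing probability density. Integrating by parts twice gives
$$\int_0^1\varphi C=\frac12\int_0^1\varphi''W=\frac{n(n-1)}2\,\mathbb E[Z(t,r)^2],\tag{1}$$
where $t$ is uniform and $r$ is independent of $t$ with density $\psi$.

It remains to show that $Z$ is rarely small. Fix $t$. The jumps $z$ of $g$ cut the range of $r$ into pieces whose left endpoints are $0$ and the numbers $(z-t)\bmod1$. On each piece, $Z$ is linear in $r$ with slope $\pm1$. The part of a piece where $|Z|\le a$ therefore has length at most $2a$, and its probability is at most $2a$ times the value of $\psi$ at the left endpoint.

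Now $\psi(0)=n-2$, and $\psi((z-t)\bmod 1)$ has average $1$ over $t$. With $L=n+2d-2$ we obtain $\Pr[|Z|\le a]\le2aL$, and so
$$\mathbb E[Z^2]\ge\int_0^{1/(2L)}2a(1-2aL)\,da=\frac1{12L^2}.$$
Substitute this into (1). □

**Lemma 8 (Lower bound).** *For $m\ge1$ and finite $u$,*
$$\Gamma_{UI_d}(m,u)\le\frac{m(m+u-1)}{d^2}.$$
*This holds even if $D$ is promised to be absolutely continuous.*

*Proof.* Fix $T\ge1$. For each $j\in[d]$ choose independently

- a center $c_j$, uniform on $[4j,4j+1]$;
- a scale $s_j$, with $\ln s_j$ uniform on $[-2T,-T]$;
- a uniform sign $\sigma_j$.

Let $D$ be the law of $c_J+s_Jz$, where the *block* $J$ is uniform on $[d]$ and $z$ is independent and uniform on $[-1,1)$. Set $h(c_j+s_jz)=\sigma_j\,\mathrm{sgn}(z)$, and $h=-1$ outside the blocks. Each block contains one positive interval, so $h\in UI_d$.

Apply Lemma 6, conditioning on the blocks of $x_0,\dots,x_n$. The data in different blocks are then independent, so only the block of $x_0$ affects the distance. Call its parameters $c,s,\sigma$.

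*Case 1: the block contains no labeled point.* Reversing $\sigma$ reverses $y_0$ and leaves $V$ unchanged. The distance is zero.

*Case 2: besides $x_0$, it contains one labeled point and nothing else.* Call that point $x_1$, and write $x_i=c+sz_i$ for $i=0,1$. The pair $(x_0,x_1)$ is determined by
$$x_1=c+sz_1,\qquad \ell=\ln|x_0-x_1|=\ln s+\ln|z_0-z_1|,\qquad \omega=\mathrm{sgn}(z_0-z_1).$$
Shifting a uniform distribution on an interval of length $b$ by $a$ changes it by at most $|a|/b$ in total variation. Hence, given $(z_0,z_1,\sigma)$, the law of $(x_1,\ell)$ is within
$$e^{-T}+\frac{\big|\ln|z_0-z_1|\big|}{T}$$
of the law of $(c,\ln s)$. This has expectation $O(1/T)$. Up to that distance, $(x_1,\ell)$ is independent of $(\omega,y_0,y_1)$.

The triple $(\omega,y_0,y_1)$ is uniform on $\{\pm1\}^3$, because every nonempty product of its entries has mean zero. For products containing exactly one label, reverse $\sigma$. For $\omega$ and $\omega y_0y_1$, exchange $z_0$ and $z_1$. Finally, $\mathbb E[y_0y_1]=(\mathbb E\,\mathrm{sgn}\,z)^2=0$. So the data are within $O(1/T)$ of a law that is invariant under reversing $y_0$, and the distance in Lemma 6 is $O(1/T)$.

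*Case 3: it contains a labeled point and at least one more of $x_1,\dots,x_n$.* By the union bound, this has probability at most $m(n-1)/d^2$.

Add the three contributions and let $T\to\infty$. □

**Theorem 9 (Exchange rate for intervals).** *Let $d\ge3$, $1\le m\le d$ and $3\le m+u\le\infty$. Then*
$$\frac1{324}\cdot\frac{m\min\{m+u,d\}}{d^2}\ \le\ \Gamma_{UI_d}(m,u)\ \le\ \frac{m\min\{m+u,d\}}{d^2}.$$

*Proof.* The right inequality follows from Lemma 8 and Claim 2. For the left one, use Lemmas 5 and 7 with $n=\min\{m+u,d\}$. Since $n+2d-2\le3d$ and $n\ge3$, they give an advantage of at least $m(n-1)/(216d^2)\ge mn/(324d^2)$. □

**Corollary 10.** *For $d\ge3$ and $1/d\le\gamma\le1/2$,*
$$m_{\rm SL}(UI_d,\gamma)=\Theta(\sqrt\gamma\,d),\qquad m_{\rm SSL}(UI_d,\gamma)=\Theta(\gamma d),\qquad G(UI_d,\gamma)=\Theta(1/\sqrt\gamma).$$

*Proof.* The lower bounds on the two sample sizes come from Lemma 8 and Claim 2. If $\gamma\le1/324$, Theorem 9 shows that $\lceil18\sqrt\gamma\,d\rceil$ and $\lceil324\gamma d\rceil$ labels suffice, respectively. For larger $\gamma$, Claim 2 shows that $4d$ labels suffice. □

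*Remark.* The gain does not come from easy distributions. Any absolutely continuous $D$ divides the line into $d$ intervals of equal mass. Labeling them at random shows, as in Claim 2, that SSL needs $\gamma d$ labels on that very $D$.

### 5.3 A Class with the Largest Possible Gain

For $P_d$ the contrast is sharper. Fewer than $d$ examples in total are useless, even if all are labeled. With $O(d)$ unlabeled examples, each label contributes an advantage of order $1/d$.

**Theorem 11 (SL lower bound).** *If $m+u<d$, then $\Gamma_{P_d}(m,u)=0$. This holds even if $D$ is promised to be absolutely continuous.*

*Proof.* Let $p$ have $d$ independent standard Gaussian coefficients, and fix $\eta>0$. Let $D$ be the law of $(t,p(t)-\eta z)$, where $t$ and $z$ are independent and uniform on $[0,1]$ and $[-1,1]$. The target $h_p$ gives this point the label $\mathrm{sgn}(z)$.

In the notation of Lemma 6, let $V'$ be obtained from $V$ by replacing $z_0$ with $-z_0$. Then $(V',y_0)$ has the law of $(V,-y_0)$. Condition on all the $t_i$ and $z_i$, which fixes the labels. Almost surely the $n+1\le d$ numbers $t_i$ are distinct, so $(p(t_0),\dots,p(t_n))$ is a Gaussian vector with nonsingular covariance. The conditional laws of $V$ and $V'$ differ by a shift of this vector of length at most $2\eta$. Their distance tends to zero as $\eta\to0$, and by dominated convergence so does its average. □

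**Theorem 12 (SSL upper bound).** *The class $P_d$ has a pointer rule of size $512d-1$ and quality $1/4$. Hence $\Gamma_{P_d}(m,u)\ge m/(2048d)$ whenever $m\le512d-1\le m+u$.*

*Proof.* Fix a list of $512d$ points $x_i=(t_i,s_i)$ and a finitely supported distribution $\mu$ on polynomials of degree less than $d$. We first find a perfect matching of the list in which $h_p$, for $p\sim\mu$, separates an expected fraction of at most $3/8$ of the pairs.

Let $\theta_i=\Pr[h_p(x_i)=+1]$. Sort the points by $\theta_i$ and cut them into eight consecutive groups of $64d$ points. Within each group, sort by $t_i$ and match the first point with the second, the third with the fourth, and so on.

For a matched pair $(i,j)$, let $a$ and $b$ be the probabilities that $h_p$ labels it $(+,-)$ and $(-,+)$. Then $a-b=\theta_i-\theta_j$, so the pair is separated with probability
$$a+b=\sqrt{(a-b)^2+4ab}\le|\theta_i-\theta_j|+\sqrt{4ab}.\tag{2}$$
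The ranges of $\theta$ in the eight groups have total length at most $1$. So the first term of (2) averages at most $1/8$ over the pairs.

For the second term, draw $p$ and $p'$ independently from $\mu$. With probability $2ab$, one labels the pair $(+,-)$ and the other labels it $(-,+)$. In that event $p-p'$ takes nonzero values of opposite signs at $t_i$ and $t_j$, and so has a root strictly between them. Within a group, these $32d$ open intervals are disjoint, and a nonzero $p-p'$ has fewer than $d$ roots. Hence $2ab$ averages at most $1/32$. By concavity, $\sqrt{4ab}$ averages at most $1/4$. This gives the bound $3/8$.

The list has finitely many labelings and matchings. By the minimax theorem, there is a random matching in which *every* $h\in P_d$ separates an expected fraction of at most $3/8$ of the pairs. It can be chosen as a function of the set of labelings that $P_d$ induces on the list, and hence measurably.

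The pointer rule shuffles the list uniformly, draws this matching, and sends each point to its partner. The shuffle makes the rule symmetric. So $\mathbb E[h(x_0)h(x_{\pi(0)})]$ equals the expected average of this product over all pairs, which is at least $1-2\cdot\frac38=\frac14$. Now apply Lemma 5. □

**Corollary 13 (Largest gain).** *For all $d\ge1$ and $0<\gamma\le1/2$,*
$$\frac{\min\{d,1/\gamma\}}{2049}\ \le\ G(P_d,\gamma)\ \le\ \sup_{\mathrm{VC}(H)=d}G(H,\gamma)\ \le\ 4\min\{d,1/\gamma\}.$$

*Proof.* Theorem 11 gives $m_{\rm SL}\ge d$. For $\gamma\le1/8$, Theorem 12 gives $m_{\rm SSL}\le\lceil2048\gamma d\rceil\le2049\max\{1,\gamma d\}$. For $\gamma>1/8$, the first inequality follows from $G\ge1$. The last inequality is Claim 2. □

### 5.4 The Largest Gain to Within a Factor of Two

A less natural class gives much better constants. Let $K=k^3$. We view a word in $[q]^K$ as its graph, which is a set of $K$ points in the domain $X=[K]\times[q]$.

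**Lemma 14.** *For every $k\ge2$ and all sufficiently large $q$, there is a list of $q^k$ words with the following properties.*

*(a) Any $\ell\le k$ entries together cover at least $\ell(K-k)$ points.*

*(b) For a uniformly random entry, the letters in any $k-1$ positions are within total variation distance $1/k$ of uniform.*

*Proof.* Choose all letters independently and uniformly. For (a), reveal the letters of $\ell$ given entries one at a time. Each repeats an earlier point with conditional probability at most $k/q$, and a violation needs at least $\ell k+1$ repeats. So (a) fails with probability at most
$$\sum_{\ell\le k}q^{k\ell}\,2^{\ell K}(k/q)^{\ell k+1},$$
which tends to zero as $q\to\infty$.

For (b), the empirical distribution of $q^k$ uniform draws from $q^{k-1}$ values has expected distance at most $1/(2\sqrt q)$ from uniform, by Cauchy–Schwarz. Apply Markov's inequality and a union bound over the sets of positions. □

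**Theorem 15.** *For every $0<\gamma\le1/2$,*
$$v(\gamma)\ \le\ \limsup_{d\to\infty}\ \sup_{\mathrm{VC}(H)=d}G(H,\gamma)\ \le\ 2v(\gamma).$$

*Proof.* The upper bound is Claim 2. For the lower bound, take the list from Lemma 14 with $q\ge k^2$. Let $H_k$ contain, for each entry $c$, the function that equals $+1$ exactly on $c$. We show that as $k\to\infty$,
$$m_{\rm SL}(H_k,\gamma)\ge(1-o(1))\frac{2k}{1-\gamma},\qquad m_{\rm SSL}(H_k,\gamma)\le(1+o(1))\,2k\ln\frac1{1-\gamma}.\tag{3}$$
This suffices, since the first bound and Claim 2 force $\mathrm{VC}(H_k)\to\infty$.

*The supervised bound.* Fix $\beta\in(\frac{1-\gamma}2,\frac12]$ and $\eta\in(0,1)$, and let $m+1=\lfloor(1-\eta)k/\beta\rfloor$. Choose the target $c$ uniformly from the list. Under $D$, a point is uniform on $c$ with probability $\beta$, in which case we call it *planted*. Otherwise it is uniform on $X$.

Consider the $m$ examples together with the test point. By Chebyshev's inequality, fewer than $k$ are planted with probability $1-o(1)$. Condition on such a set of planted indices. The planted points have distinct first coordinates except with probability at most $k^2/K=1/k$. So by (b), the $m+1$ points are jointly within distance $2/k$ of uniform on $X^{m+1}$. Also, except with probability $(m+1)/q=o(1)$, the positive points are exactly the planted ones.

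The data are therefore within distance $o(1)$ of a law in which the test label is independent of everything else and is positive with probability $\beta$. Thus $\Gamma_{H_k}(m,0)\le1-2\beta+o(1)$, which is below $\gamma$ for large $k$. Letting $\eta\to0$ and $\beta\to(1-\gamma)/2$ proves the first half of (3).

*The semi-supervised bound.* Fix $a\in(\ln\frac1{1-\gamma},1)$. Put $m=\lceil2ak\rceil$ and $\alpha=m/(2k)$, so that $\alpha\le1$ for large $k$. Given $D$, call an entry *heavy* if its mass still exceeds $1/k$ after its $k$ most probable points are removed.

There are fewer than $k$ heavy entries. Otherwise, by (a) and Hall's theorem, $k$ of them would contain pairwise disjoint subsets of size $K-k$, each of mass greater than $1/k$.

Define
$$w_x=D(x)(1-D(x))^m,\qquad \tau=\frac{\alpha^2e^{-\alpha}}m.$$
If some heavy entry is consistent with the sample, the learner outputs it. Otherwise it outputs the following hypothesis $g$. On a point in the sample, $g$ repeats the observed label. On any other point $x$, it predicts $+1$ with probability $\frac12(1-\tau/w_x)$ if $w_x>\tau$, and with probability $0$ if not.

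The probability that some heavy entry with error above $t$ is consistent is at most $\min\{1,ke^{-mt}\}$. Integrating over $t$, the first branch contributes at most $(1+\ln k)/m=o(1)$ to the expected error.

The second branch is used only if the target $c$ is not heavy. Since $w_x$ is the probability that the test point is $x$ and is absent from the sample, the expected error of $g$ is
$$\frac12\sum_{x\in X}(w_x-\tau)_++\sum_{x\in c}\min\{w_x,\tau\}.\tag{4}$$
The function $ze^{-z}$ is increasing and concave on $[0,1]$ and decreasing afterwards, so on $[0,\infty)$ it lies below its tangent at $\alpha$. Taking $z=mD(x)$ gives
$$w_x\le\tau+(1-\alpha)e^{-\alpha}D(x).$$
The first term of (4) is thus at most $(1-\alpha)e^{-\alpha}/2$. Since $c$ is not heavy, the second is at most $k\tau+1/k=\alpha e^{-\alpha}/2+1/k$.

Altogether $\Gamma_{H_k}(m,\infty)\ge1-e^{-a}-o(1)$, which exceeds $\gamma$ for large $k$. Letting $a\to\ln\frac1{1-\gamma}$ proves the second half of (3). □

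### 5.5 Other Formulations of the Comparison

The learners in [2] output Boolean hypotheses and must succeed with high probability. The separations for $UI_d$ and $P_d$ hold in that model too.

**Theorem 16.** *There is an absolute constant $C$ with the following property. Fix $0<\gamma<1/C$ and $0<\delta\le1/2$, and let $d$ be sufficiently large. Consider the task of reaching error at most $(1-\gamma)/2$ with probability at least $1-\delta$, for every target and every absolutely continuous $D$.*

*(a) For both $UI_d$ and $P_d$, a deterministic learner that knows $D$ and outputs Boolean hypotheses can do this with at most $C\gamma d$ labels.*

*(b) Every supervised learner needs at least $\sqrt\gamma\,d/3$ labels for $UI_d$, and at least $d/2$ labels for $P_d$.*

*Proof.* (a) By Lemma 7 and Theorem 12, both classes have a pointer rule of quality $\rho=1/324$ and some size $n\in[d,512d]$. Define
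$$\kappa(x,x')=\Pr[\pi(0)=1\mid x_0=x,\ x_1=x'],$$
where the other points are drawn from $D$. Because $\pi$ is a symmetric random permutation without fixed points, the $D$-average of $\kappa$ over either argument is $1/n$. As in Lemma 5, $\mathbb E[\kappa(x,x')h(x)h(x')]\ge\rho/n$.

Take $m=\lceil8\gamma n/\rho\rceil$. For suitable $C$ and large $d$, this is at most $\min\{\rho n,C\gamma d\}$. Write $\kappa_i=\kappa(x,x_i)$, and let $f(x)$ be $\sum_{i\le m}y_i\kappa_i$ truncated to $[-1,1]$. Since $\kappa_i\in[0,1]$, the truncation changes the sum by at most
$$\Big(\sum_i\kappa_i-1\Big)_+\le\sum_{i<j}\kappa_i\kappa_j.$$
Therefore
$$\mathbb E[\mathrm{Adv}(f)]\ge\frac{\rho m}n-\frac{m^2}{2n^2}\ge\frac{\rho m}{2n}.$$
Replacing one example changes $\mathrm{Adv}(f)$ by at most $2/n$. By McDiarmid's inequality, $\mathrm{Adv}(f)\ge\rho m/(4n)\ge2\gamma$ except with probability $e^{-\rho^2m/32}$. This is below $\delta$ for large $d$.

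It remains to make $f$ Boolean. A class of finite VC-dimension has a finite $\gamma/4$-cover in $L_1(D)$ [7]. Since $D$ has no atoms, Lyapunov's convexity theorem gives a Boolean function with the same advantage as $f$ against every member of the cover. Fix a sequence that is $L_1(D)$-dense among Boolean functions, and output its first member that matches these advantages to within $\gamma/2$. The advantage against any target drops by at most $\gamma/2+2\cdot\gamma/4=\gamma$.

(b) Suppose $m$ labels suffice, and let $f$ be the output. Use $r=\lceil64/\gamma^2\rceil$ further labels to form the empirical estimate $\hat a$ of $a=\mathrm{Adv}(f)$, and output $\mathrm{sgn}(\hat a)f$. Its advantage is at least $|a|-2|\hat a-a|$, which has expectation at least $\gamma/2-2/\sqrt r\ge\gamma/4$. Lemma 8 now gives $m+r\ge\sqrt\gamma\,d/2$ for $UI_d$, and Theorem 11 gives $m+r\ge d$ for $P_d$. Since $r$ does not depend on $d$, the claims follow. □

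*Remark.* The separations also hold for expected excess error in the agnostic setting. The supervised lower bounds carry over because realizable problems are a special case. For the semi-supervised bounds, suppose that some $h\in H$ has error $\nu$. Each label occurs twice in the sum $\sum_i y_iy_{\pi(i)}$, so $\mathbb E[y_0y_{\pi(0)}]\ge\rho-4\nu$. For $m\le n/2$, the learner of Lemma 5 then has expected error at most $\nu+(1-\rho m/n)/2$. For small $\gamma$ and $d\ge1/\gamma$, excess error $(1-\gamma)/2$ thus again takes only $O(\gamma d)$ labels.

## 6 Conclusion

The constant-factor limit on the worst-case value of unlabeled data is a feature of small errors. At advantage $\gamma$, knowledge of the distribution saves a factor $\Theta(1/\sqrt\gamma)$ in labels for unions of intervals. The largest possible saving is $\Theta(\min\{d,1/\gamma\})$. In both cases $O(d)$ unlabeled examples are enough to realize it, and no cluster or compatibility assumption is involved.

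Two questions remain open. The first is to close the factor of two in Theorem 15. The second is to find a combinatorial parameter that determines the gain of a given class. The VC-dimension does not: the classes of all functions on $2d$ points, $UI_d$ and $P_{2d}$ have the same dimension, yet for large $d$ their gains are of order $1$, $1/\sqrt\gamma$ and $1/\gamma$.
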